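# Proportionally fair rate control: a direct proof of global stability for the primal algorithm

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the theorem of Kelly, Maulloo and Tan that their primal rate control algorithm is globally stable. The assumptions are theirs: fixed positive weights, a constant gain, no time lags, and resource prices that are non-negative, continuous, non-decreasing and not identically zero. The usual proof finishes with a theorem of Lyapunov theory, or with the compactness argument behind it. We replace this step by one application of the quotient rule, which shows that the sum over routes of $(x_r-\bar x_r)^2/(x_r+\bar x_r)$ decays exponentially, where $x$ is the vector of rates and $\bar x$ is the equilibrium. Stability, convergence and an explicit rate follow from the same inequality.

**Keywords:** congestion control, elastic traffic, Lyapunov function, proportional fairness, shadow prices, triangular discrimination.

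## Introduction

The users of a large communication network must share its capacity without a central controller, each knowing only the congestion along its own route. Rules of additive increase and multiplicative decrease [1], [2] are a practical response to this difficulty. Kelly, Maulloo and Tan [3] modelled such rules by a system of differential equations, the *primal algorithm*. Their main result ([3], Theorem 1) states that, for any network topology and under mild conditions on the resource prices, the rates converge to the maximizer of a concave function. This connects the algorithm with the proportional fairness criterion of Kelly [4].

Our concern here is how little is needed to prove that result. The proof in [3] shows that the concave function increases along trajectories, and then refers to Lyapunov theory [5]. The reference conceals an argument, since an increasing quantity need not approach its maximum. One must confine the trajectory to a compact level set, bound the rate of increase away from zero outside a neighbourhood of the maximizer, and check that the level sets shrink to a point. Textbook treatments [6], [7], [8] either supply a compactness argument of this kind or quote a general stability theorem.

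The closest earlier work is the passivity approach of Wen and Arcak [9]. They measure each user's deviation from equilibrium by a separate storage function, and observe that the terms coupling the users have a definite sign once they are regrouped by resource. We use this observation. D'Aronco et al. [10] follow the same approach for a related algorithm, with a storage function of relative entropy type. These analyses also conclude by appeal to Lyapunov theory. Exponential estimates for a single source and link, with delay, were obtained by Deb and Srikant [11].

Our contribution is a measure of deviation for which no concluding argument is needed, because it satisfies a linear differential inequality on the whole state space. The measure is known in statistics as the triangular discrimination, or squared Le Cam distance [12], [13]; we have not seen it applied to rate control. The only use of compactness left in the stability proof is that a continuous function attains its maximum on a cube.

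The next section sets out the model and summarizes the results. The following section contains the proof and some consequences of it. For completeness we then treat the dual algorithm of [3] by a standard argument, and we end with two examples and some remarks on the scope of the method.

## Outline of results

### The basic model

Let $J$ be a finite set of resources, and let $R$ be a finite non-empty set of routes, each a non-empty subset of $J$. Route $r$ has a weight $w_r>0$ and carries a rate $x_r\ge0$. Resource $j$ charges $p_j(y)$ per unit flow when its load is $y$. The load on resource $j$ and the price of route $r$ are thus

$$
y_j=\sum_{s:j\in s}x_s,\qquad \lambda_r(x)=\sum_{j\in r}p_j(y_j). \tag{1}
$$

### A primal algorithm

For a gain $\kappa>0$, the primal algorithm is

$$
\dot x_r=\kappa\big(w_r-x_r\lambda_r(x)\big),\qquad r\in R, \tag{2}
$$

and the function associated with it in [3] is

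$$
\mathcal U(x)=\sum_{r\in R}w_r\log x_r-\sum_{j\in J}\int_0^{y_j}p_j(y)\,dy, \tag{3}
$$

with $\mathcal U(x)=-\infty$ if some rate is zero. Suppose that each $p_j$ is non-negative, continuous, non-decreasing and not identically zero. We shall see that $\mathcal U$ has a unique maximizer $\bar x$, and that

$$
\mathcal D(x)=\sum_{r\in R}\frac{(x_r-\bar x_r)^2}{x_r+\bar x_r} \tag{4}
$$

satisfies $\dot{\mathcal D}\le-\kappa m\mathcal D$ along every trajectory, where $m$ is the smallest route price at equilibrium.

A *trajectory* is a solution with non-negative rates, defined for all $t\ge0$. An equilibrium is a *stable point* if trajectories that start close enough to it remain in any prescribed neighbourhood of it. A *Lyapunov function* has a strictly positive derivative along trajectories wherever it is finite, except at its maximizer.

The existence of trajectories is taken for granted in [3], and is routine. By Peano's theorem and its continuation ([5], Chapter 2), an equation with a continuous right hand side on an open set has a solution through each point, and any solution can be continued while it stays in a compact subset. Apply this with $p_j(y)=p_j(0)$ for $y<0$. Since $\dot x_r=\kappa w_r>0$ whenever $x_r=0$, a solution with $x(0)\ge0$ has $0<x_r(t)\le x_r(0)+\kappa w_rt$ for $t>0$, and so continues for all time.

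### A dual algorithm

In the dual algorithm the state is a vector $\mu$ of resource prices, and

$$
\dot\mu_j=\kappa\Big(\sum_{r:j\in r}\frac{w_r}{\lambda_r}-q_j(\mu_j)\Big),\qquad\text{where now }\lambda_r=\sum_{k\in r}\mu_k. \tag{5}
$$

If each $q_j$ is continuous and strictly increasing, with $q_j(0)=0$, then the prices converge to the maximizer of

$$
\mathcal V(\mu)=\sum_{r\in R}w_r\log\lambda_r-\sum_{j\in J}\int_0^{\mu_j}q_j(\eta)\,d\eta. \tag{6}
$$

## A primal algorithm

In this section we prove the theorem, explain the choice of the function (4), and record what else the calculation yields.

### Global stability

Assume that $\kappa>0$, that $w_r>0$ for $r\in R$, and that each $p_j$ is non-negative, continuous, non-decreasing and not identically zero on $[0,\infty)$.

**Theorem 1** *The function $\mathcal U$ is strictly concave on $x>0$, and is a Lyapunov function for the system (2). It has a unique maximizer $\bar x$, which is a stable point and the limit of every trajectory. Moreover, with $m=\min_r w_r/\bar x_r$,*

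$$
\mathcal D(x(t))\le e^{-\kappa mt}\,\mathcal D(x(0)),\qquad t\ge0. \tag{7}
$$

*Proof.* The first sum in (3) is strictly concave and each integral is convex in $x$, so $\mathcal U$ is strictly concave. Its derivatives are

$$
\frac{\partial\mathcal U}{\partial x_r}=\frac{w_r}{x_r}-\lambda_r(x).
$$

Choose $c$ so large that $c\,p_j(c)>w_r$ for all $j$ and $r$. On the cube $[0,c]^R$ we have $\mathcal U=-\infty$ where $x_r=0$, and $\partial\mathcal U/\partial x_r<0$ where $x_r=c$. The maximum over the cube is therefore attained at an interior point $\bar x$. By strict concavity $\bar x$ is the only stationary point of $\mathcal U$ and its unique maximizer. As in [3],

$$
\frac{d}{dt}\mathcal U(x(t))=\kappa\sum_{r\in R}x_r\Big(\frac{\partial\mathcal U}{\partial x_r}\Big)^2>0\qquad\text{unless }x(t)=\bar x,
$$

so $\mathcal U$ is a Lyapunov function.

Write $\lambda_r=\lambda_r(x(t))$ and $\bar\lambda_r=\lambda_r(\bar x)$, and put $u_r=x_r-\bar x_r$ and $v_r=x_r+\bar x_r>0$. Since $w_r=\bar x_r\bar\lambda_r$, equation (2) gives

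$$
2\dot x_r=-\kappa\big((\lambda_r+\bar\lambda_r)u_r+(\lambda_r-\bar\lambda_r)v_r\big)\qquad\text{and}\qquad-\dot x_r\le\kappa\lambda_rv_r.
$$

Use these in the first and second terms, respectively, of the quotient rule:

$$
\frac{d}{dt}\frac{u_r^2}{v_r}=\frac{u_r}{v_r}\,2\dot x_r-\frac{u_r^2}{v_r^2}\,\dot x_r\;\le\;-\kappa\bar\lambda_r\frac{u_r^2}{v_r}-\kappa(\lambda_r-\bar\lambda_r)u_r. \tag{8}
$$

Let $\bar y_j$ be the loads at $\bar x$. Regrouping by resource,

$$
\sum_{r\in R}(\lambda_r-\bar\lambda_r)u_r=\sum_{j\in J}\big(p_j(y_j)-p_j(\bar y_j)\big)(y_j-\bar y_j)\ge0. \tag{9}
$$

Summing (8) over $r$ thus gives $\dot{\mathcal D}\le-\kappa m\mathcal D$, and (7) follows. Finally $(\sqrt{x_r}-\sqrt{\bar x_r})^2\le u_r^2/v_r\le|u_r|$, so

$$
\sum_{r\in R}\big(\sqrt{x_r(t)}-\sqrt{\bar x_r}\big)^2\le e^{-\kappa mt}\sum_{r\in R}|x_r(0)-\bar x_r|,
$$

which exhibits both stability and convergence. □

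The first paragraph of the proof is the argument of [3], with the existence of the maximizer written out. The remainder takes the place of Lyapunov theory. It uses $\mathcal U$ only to supply an equilibrium, and it applies unchanged when some initial rates are zero.

To see why the denominator $x_r+\bar x_r$ matters, replace it by the constant $\bar x_r$. Then

$$
\frac{d}{dt}\frac{u_r^2}{2\bar x_r}=-\kappa\lambda_r\frac{u_r^2}{\bar x_r}-\kappa(\lambda_r-\bar\lambda_r)u_r.
$$

Here the coefficient of decay is the *current* price $\lambda_r$, which may be zero on a lightly loaded route, and a further argument is needed. In (8) the motion of the denominator cancels the current price and leaves the *equilibrium* price $\bar\lambda_r$, a positive constant.

### Rate of convergence

When the functions $p_j$ are differentiable at the equilibrium, the local rate of convergence is found in [3] from the eigenvalues of a symmetric matrix. That matrix is $\operatorname{diag}(\bar\lambda_r,r\in R)$ plus a positive semi-definite term, so its eigenvalues are at least $m$. The same constant appears in (7), but without linearization or differentiability.

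Since $\mathcal D$ is approximately quadratic near $\bar x$, the bound (7) gives deviations of order $e^{-\kappa mt/2}$, against $e^{-\kappa mt}$ for the linearized system. Our first example will show that the exponent in (7) nevertheless cannot be increased for the class of networks considered.

### Variants

Suppose that route $r$ has its own constant gain $\kappa_r>0$. Then (8) holds with $\kappa_r$ in place of $\kappa$. Dividing by $\kappa_r$ before summing shows that $\sum_r u_r^2/(\kappa_rv_r)$ decays exponentially, at rate at least $\min_r\kappa_r\bar\lambda_r$.

The calculation also compares two trajectories. This settles the uniqueness of solutions, which is not immediate when the prices are merely continuous.

**Theorem 2** *Under the assumptions of Theorem 1, if $x(t)$ and $\tilde x(t)$ are trajectories of (2), then $\sum_r(x_r-\tilde x_r)^2/(x_r+\tilde x_r)$ is non-increasing in $t$, where $0/0=0$. In particular, a trajectory is determined by its initial point.*

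*Proof.* Put $u_r=x_r-\tilde x_r$, $v_r=x_r+\tilde x_r$ and $\tilde\lambda_r=\lambda_r(\tilde x)$. For $t>0$ we have $v_r>0$, and

$$
2\dot u_r=-\kappa\big((\lambda_r+\tilde\lambda_r)u_r+(\lambda_r-\tilde\lambda_r)v_r\big),\qquad-\dot v_r\le\kappa(\lambda_r+\tilde\lambda_r)v_r.
$$

Hence the derivative of $u_r^2/v_r$ is at most $-\kappa(\lambda_r-\tilde\lambda_r)u_r$. The sum of these bounds is non-positive, as in (9). Each term is continuous at $t=0$, even if $v_r(0)=0$, because $u_r^2/v_r\le v_r$. □

## A dual algorithm

The companion result ([3], Theorem 3) needs no special device, since the Euclidean distance already decreases. This argument is familiar from the theory of price adjustment [14], and we claim no novelty for it.

### Global stability

Assume that $\kappa>0$, that $w_r>0$ for $r\in R$, and that each $q_j$ is continuous and strictly increasing on $[0,\infty)$, with $q_j(0)=0$. Trajectories now lie in the set $\Omega$ of vectors $\mu\ge0$ for which every $\lambda_r$ is positive.

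**Theorem 3** *The function $\mathcal V$ is strictly concave on $\Omega$, and is a Lyapunov function for the system (5). It has a unique maximizer $\bar\mu$, which is a stable point and the limit of every trajectory.*

*Proof.* The first sum in (6) is concave and the second is strictly convex. Equation (5) reads $\dot\mu=\kappa\nabla\mathcal V(\mu)$. Choose $c$ with $c\,q_j(c)>\sum_rw_r$ for all $j$. On the cube $[0,c]^J$ we have $\mathcal V=-\infty$ outside $\Omega$, while within $\Omega$ the derivative $\partial\mathcal V/\partial\mu_j$ is non-negative where $\mu_j=0$ and negative where $\mu_j=c$. The maximum over the cube is therefore attained at a stationary point $\bar\mu$. By strict concavity this is the only stationary point and the unique maximizer, and $\dot{\mathcal V}=\kappa\|\nabla\mathcal V\|^2$ is positive elsewhere.

Let $\bar\lambda_r=\sum_{k\in r}\bar\mu_k$. Subtracting the equilibrium equations from (5) and regrouping by route,

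$$
\frac1{2\kappa}\frac{d}{dt}\|\mu-\bar\mu\|^2=-\sum_{r\in R}w_r\frac{(\lambda_r-\bar\lambda_r)^2}{\lambda_r\bar\lambda_r}-\sum_{j\in J}(\mu_j-\bar\mu_j)\big(q_j(\mu_j)-q_j(\bar\mu_j)\big).
$$

Every summand is non-negative, so the distance never increases and $\bar\mu$ is stable. Given $\delta>0$, strict monotonicity of the $q_j$ bounds the last sum below by a positive constant whenever some $|\mu_j-\bar\mu_j|\ge\delta$. The distance must therefore fall below $\delta|J|^{1/2}$ in finite time, and it then stays there. □

The same estimates show that solutions starting in $\Omega$ continue for all time. If $q_j(\eta)=0$ for $\eta<0$, then $\dot\mu_j\ge0$ whenever $\mu_j\le0$, so prices remain non-negative. They are bounded, and then the monotonicity of $\mathcal V$ keeps each $\lambda_r$ away from zero.

## Examples

We illustrate the bound (7) with the flattest possible prices, and then with very steep ones.

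### Constant prices

Take one route through one resource, with weight $w$ and constant price $m>0$, so that $\bar x=w/m$. For $a>0$ the function $x(t)=\bar x+ae^{-\kappa mt}$ is a trajectory, and

$$
\frac{\mathcal D(x(t))}{\mathcal D(x(0))}=e^{-2\kappa mt}\,\frac{a+2\bar x}{ae^{-\kappa mt}+2\bar x}\;\longrightarrow\;e^{-\kappa mt}\qquad\text{as }a\to\infty.
$$

Thus the factor $e^{-\kappa mt}$ in (7) cannot be reduced.

### Approximate capacity constraints

In [3] capacities $C_j>0$ are approximated by the prices $p_j(y)=(y-C_j+\varepsilon)^+/\varepsilon^2$. Suppose that $0<\varepsilon\le\min_jC_j/\sum_rw_r$. Then $\bar y_j\le C_j$ for every $j$, since $\bar y_j>C_j$ would give the contradiction

$$
\sum_{r\in R}w_r\ge\sum_{r:j\in r}\bar x_r\bar\lambda_r\ge\bar y_j\,p_j(\bar y_j)>\frac{C_j}{\varepsilon}\ge\sum_{r\in R}w_r.
$$

Hence $\bar x_r\le C_j$ for $j\in r$, and

$$
m\ge\min_{r\in R}\,\max_{j\in r}\frac{w_r}{C_j}.
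$$

The global rate of convergence is therefore bounded below, uniformly as $\varepsilon\to0$, in terms of the gain, weights and capacities alone.

## Concluding remarks

The stability of the primal algorithm rests on two facts. Each rate obeys the scalar inequality (8), whatever non-negative price it faces, and the network responds monotonically, as expressed by (9). Adding these inequalities proves stability and convergence together.

The calculation relies on the form of equation (2). It does not cover the extensions in [3] to state-dependent gains or to users who adapt their weights, where the argument through a Lyapunov function and its level sets remains the natural one. It would be interesting to know whether the function (4) also yields simple global conditions for stability when feedback is delayed.

## References

[1] Jacobson V (1988). Congestion avoidance and control. In *Proc. ACM SIGCOMM '88*, 314–329.

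[2] Chiu D-M and Jain R (1989). Analysis of the increase and decrease algorithms for congestion avoidance in computer networks. *Computer Networks and ISDN Systems*, **17**, 1–14.

[3] Kelly FP, Maulloo AK and Tan DKH (1998). Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, **49**, 237–252.

[4] Kelly FP (1997). Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, **8**, 33–37.

[5] Miller RK and Michel AN (1982). *Ordinary Differential Equations*. Academic Press, New York.

[6] Srikant R (2004). *The Mathematics of Internet Congestion Control*. Birkhäuser, Boston.

[7] Kelly F and Yudovina E (2014). *Stochastic Networks*. Cambridge University Press, Cambridge.

[8] Low SH (2017). *Analytical Methods for Network Congestion Control*. Morgan & Claypool.

[9] Wen JT and Arcak M (2004). A unifying passivity framework for network flow control. *IEEE Transactions on Automatic Control*, **49**, 162–174.

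[10] D'Aronco S, Toni L, Mena S, Zhu X and Frossard P (2017). Improved utility-based congestion control for delay-constrained communication. *IEEE/ACM Transactions on Networking*, **25**, 349–362.

[11] Deb S and Srikant R (2003). Global stability of congestion controllers for the Internet. *IEEE Transactions on Automatic Control*, **48**, 1055–1060.

[12] Le Cam L (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

[13] Topsøe F (2000). Some inequalities for information divergence and related measures of discrimination. *IEEE Transactions on Information Theory*, **46**, 1602–1609.

[14] Arrow KJ, Block HD and Hurwicz L (1959). On the stability of the competitive equilibrium, II. *Econometrica*, **27**, 82–109.
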